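\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of Stable and Robust Recovery Using Atomic Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal that is close to a combination of few atoms can be estimated from noisy linear measurements by minimizing the atomic norm. The main theorem of X.~Chen (arXiv:2207.06484) bounds the error when the atomic set is splittable and the sensing map has the stable null space property. We give a simpler proof. One line shows that an explicit Lipschitz function is nonpositive at every pair consisting of a sparse vector and a null vector. The error bound is then read off from its two Lipschitz constants. The argument needs splittability only at sparse vectors, and we give frames for which this is a strictly weaker requirement.
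\end{abstract}

\section{Introduction}
Fix a compact set $\Wc$ of \emph{atoms} that spans $\R^d$. The \emph{atomic norm} $\|\cdot\|_\Wc$ is the norm whose unit ball is the convex hull of $\Wc\cup(-\Wc)$, see \cite{C12}. Let $\Sigma_{\Wc,s}$ be the set of linear combinations of at most $s$ atoms. Its elements are called \emph{sparse}, and the \emph{tail} of a vector $z$ is its distance to them:
\[
\sigma_{\Wc,s}(z):=\inf\{\|z-v\|_\Wc: v\in\Sigma_{\Wc,s}\}.
\]
We write $z_s$ for a sparse vector attaining this infimum. As in \cite{Chen}, a hypothesis that mentions $z_s$ presupposes that it exists. If there are several minimizers, one of them is fixed throughout.

A signal $z_0\in\R^d$ is observed through a nonzero linear map $\Ac:\R^d\to\R^m$ as $y=\Ac z_0+e$, where $\|e\|_2\le\epsilon$. It is estimated by any solution $\hat z$ of
\begin{equation}\label{equ:P}\tag{$\mathrm{P}_{\Wc,\epsilon}$}
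\min_{z\in\R^d}\|z\|_\Wc\quad\text{subject to}\quad\|\Ac z-y\|_2\le\epsilon.
\end{equation}
Our subject is the bound on $\|\hat z-z_0\|_\Wc$ in \cite[Theorem 2.6]{Chen}, which is restated below as Theorem \ref{thm:main}.

\subsection{Notations}
We abbreviate $\|\cdot\|_\Wc$, $\Sigma_{\Wc,s}$ and $\sigma_{\Wc,s}$ to $\|\cdot\|$, $\Sigma$ and $\sigma$. Distances and Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise. The null space of $\Ac$ is $\Nc$, its least positive singular value is $\nu_\Ac$, and $C_\Wc:=\max\{\|z\|:\|z\|_2=1\}$. Results of \cite{Chen} are numbered as in the arXiv version.

\subsection{Examples}
\begin{example}[Sparse Vectors and Low Rank Matrices]
The standard basis gives the $\ell_1$ norm, and the normalized rank one matrices give the nuclear norm. Both atomic sets satisfy Definition \ref{def:split} below with $\beta=1$ \cite[Lemma 7.3]{Chen}.
\end{example}

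\begin{example}[Frames]
When $\Wc$ is a finite frame, \eqref{equ:P} is the $\ell_1$-synthesis method. Its null space theory is developed in \cite{CWW14} and surveyed in \cite{CKW}.
\end{example}

\subsection{Contributions and Organization}
The main contribution is the proof of Theorem \ref{thm:main}. The only earlier proof we know is the one in \cite{Chen}. It applies splittability to $z_0$ and the null space component $a$ of the error. This gives an inequality coupling $\|a_s\|$, $\sigma(a)$, $\sigma(z_0)$ and the noise. The null space property is used to solve for $\|a_s\|$, the result is substituted back to control $\sigma(a)$, and the pieces are reassembled. Both error terms are carried through each of these steps.

Here the hypotheses are applied only to an exactly sparse vector and an exact null vector. In that case there are no error terms and nothing to solve for. The two terms of the final bound arise afterwards, as the distances to $\Sigma$ and to $\Nc$. The proof quotes no other result. It also uses less than the original: splittability at a non-sparse signal is never invoked, and Section \ref{sec:frame} shows that it can fail while our argument still applies.

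The underlying principle, that a sharp minimum is stable under perturbation, is well known \cite{FNT,DW}. For the $\ell_1$ norm, inequality \eqref{equ:sharp} is \cite[Proposition 1.2]{RBA}, which follows \cite{CDD09}, and inequalities of the form \eqref{equ:lip} appear in \cite[Theorems 4.14 and 4.20]{FR}. Analogues for sparsity defined by projectors are \cite[Lemma 3.1 and Proposition 3.1]{JKN}. Closest to our Lipschitz step is the chain of triangle inequalities that proves \cite[Theorem 2.9]{Chen} under a different hypothesis, the strong null space property. What we add is that \cite[Theorem 2.6]{Chen} follows from the same principle, with no loss in its constants and from only part of its hypothesis.

Section \ref{sec:recover} contains the proof, followed by the two companion bounds of \cite{Chen}. Section \ref{sec:frame} and the Appendix treat the frame example and are not needed for Section \ref{sec:recover}.

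\section{Recovery Results}\label{sec:recover}
The two hypotheses are taken from \cite[Definitions 2.4 and 2.5]{Chen}.

\begin{definition}\label{def:nsp}
The map $\Ac$ has the \emph{stable null space property} of order $s$ with constant $\rho<1$ if $\|a_s\|\le\rho\,\sigma(a)$ for all $a\in\Nc$.
\end{definition}

\begin{definition}\label{def:split}
The set $\Wc$ is \emph{$s$-splittable} with constant $\beta>0$ if
\begin{equation}\label{equ:split}
\|x+z\|\ge\|x_s\|-\|z_s\|+\beta\big(\sigma(z)-\sigma(x)\big)\qquad\text{for all }x,z\in\R^d.
\end{equation}
\end{definition}

A sparse vector $v$ has $v_s=v$ and $\sigma(v)=0$. So the case $x=v$ of \eqref{equ:split} reads
\begin{equation}\label{equ:weak}
\|v+z\|-\|v\|\ge\beta\sigma(z)-\|z_s\|\qquad\text{for all }v\in\Sigma,\ z\in\R^d.
\end{equation}

\begin{theorem}[{\cite[Theorem 2.6]{Chen}}]\label{thm:main}
Suppose that $\Wc$ is $s$-splittable with constant $\beta$, and that $\Ac$ has the stable null space property of order $s$ with constant $0<\rho<\beta$. Let $z_0\in\R^d$ and $y=\Ac z_0+e$ with $\|e\|_2\le\epsilon$. Then every solution $\hat z$ of \eqref{equ:P} satisfies
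\begin{equation}\label{equ:main}
\|\hat z-z_0\|\le\frac{(1+\beta)(1+\rho)}{\beta(\beta-\rho)}\,\sigma(z_0)+\frac{2C_\Wc(1+\beta)}{\nu_\Ac(\beta-\rho)}\,\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
Put $c=(\beta-\rho)/(1+\rho)$ and
\[
G(x,h)=\|x\|+c\|h\|-\|x+h\|.
\]
Let $v\in\Sigma$ and $a\in\Nc$. Then $\|a\|\le\|a_s\|+\sigma(a)\le(1+\rho)\sigma(a)$, so by \eqref{equ:weak},
\begin{equation}\label{equ:sharp}
\|v+a\|-\|v\|\ge\beta\sigma(a)-\|a_s\|\ge(\beta-\rho)\sigma(a)\ge c\|a\|.
\end{equation}
Thus $G\le0$ on $\Sigma\times\Nc$. By the triangle inequality, $G$ is $2$-Lipschitz in $x$ and $(1+c)$-Lipschitz in $h$. Hence, for all $x$ and $h$,
\begin{equation}\label{equ:lip}
G(x,h)\le2\sigma(x)+(1+c)\dist(h,\Nc).
\end{equation}

Take $x=z_0$ and $h=\hat z-z_0$. Since $z_0$ is feasible, $\|\hat z\|\le\|z_0\|$ and $\|\Ac h\|_2\le2\epsilon$. The first inequality gives $G(z_0,h)\ge c\|h\|$. By the second, the Euclidean distance from $h$ to $\Nc$ is at most $2\epsilon/\nu_\Ac$, so $\dist(h,\Nc)\le2C_\Wc\epsilon/\nu_\Ac$. Dividing \eqref{equ:lip} by $c$ yields
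\begin{equation}\label{equ:better}
\|\hat z-z_0\|\le\frac{2(1+\rho)}{\beta-\rho}\,\sigma(z_0)+\frac{2C_\Wc(1+\beta)}{\nu_\Ac(\beta-\rho)}\,\epsilon.
\end{equation}
This implies \eqref{equ:main}: with $z=z_0$ and $v=-(z_0)_s$, \eqref{equ:weak} says $\beta\sigma(z_0)\le\sigma(z_0)$, that is, $2\sigma(z_0)\le\frac{1+\beta}{\beta}\sigma(z_0)$.
\end{proof}

Splittability entered only through \eqref{equ:weak}, so we have also proved the following.

\begin{corollary}\label{cor:weak}
The bounds \eqref{equ:main} and \eqref{equ:better} remain true if splittability is replaced by \eqref{equ:weak} in Theorem \ref{thm:main}.
\end{corollary}

The remaining error bounds in \cite[Section 2]{Chen} take a few more lines. Part (a) below has the constant that the computation in the original proof actually produces, which is $\beta$ times the one stated in \eqref{equ:main}. Parts (b) and (c) are \cite[Theorems 2.7 and 2.9]{Chen}.

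\begin{theorem}\label{thm:other}
Let $y=\Ac z_0+e$ with $\|e\|_2\le\epsilon$, and let $\hat z$ solve \eqref{equ:P}.

(a) Under the hypotheses of Theorem \ref{thm:main}, the coefficient of $\sigma(z_0)$ in \eqref{equ:main} can be replaced by $(1+\beta)(1+\rho)/(\beta-\rho)$.

(b) Let $\Wc$ be $s$-splittable with constant $\beta$, and let $0<\rho<\beta$ and $\tau>0$. If $\|z_s\|\le\rho\sigma(z)+\tau\|\Ac z\|_2$ for all $z\in\R^d$, then
\[
\|\hat z-z_0\|\le\frac{(1+\beta)(1+\rho)}{\beta-\rho}\,\sigma(z_0)+\frac{2(1+\beta)\tau}{\beta-\rho}\,\epsilon.
\]

(c) Let $\kappa>0$. If $\|a-v\|-\|v\|\ge\kappa\|a\|_2$ for all $v\in\Sigma$ and $a\in\Nc$, then
\[
\|\hat z-z_0\|_2\le\frac2\kappa\,\sigma(z_0)+\frac{2}{\nu_\Ac}\Big(\frac{C_\Wc}{\kappa}+1\Big)\epsilon.
\]
\end{theorem}

\begin{proof}
For (a) and (b), keep $c$ and $G$ as above. Since $\|x\|\le\|x_s\|+\sigma(x)$, \eqref{equ:split} gives
\begin{equation}\label{equ:full}
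G(x,h)\le(1+\beta)\sigma(x)+c\|h\|-\big(\beta\sigma(h)-\|h_s\|\big).
\end{equation}

(a) By \eqref{equ:sharp} and \eqref{equ:full}, $G(x,a)\le(1+\beta)\sigma(x)$ for $a\in\Nc$. The Lipschitz bound in $h$ now gives \eqref{equ:lip} with $1+\beta$ in place of $2$, and we conclude as before.

(b) Let $h=\hat z-z_0$ and $r=2\tau\epsilon$. Then $\|h\|\le(1+\rho)\sigma(h)+r$, so
\[
\beta\sigma(h)-\|h_s\|\ge(\beta-\rho)\sigma(h)-r\ge c\|h\|-(1+c)r.
\]
By \eqref{equ:full}, $c\|h\|\le G(z_0,h)\le(1+\beta)\sigma(z_0)+(1+c)r$. Divide by $c$.

(c) The function $\|x\|+\kappa\|h\|_2-\|x+h\|$ is nonpositive on $\Sigma\times\Nc$, as $\Sigma=-\Sigma$. It is $2$-Lipschitz in $x$, and it is $(\kappa+C_\Wc)$-Lipschitz in $h$ for the Euclidean norm. Evaluating it at $(z_0,\hat z-z_0)$ gives $\kappa\|\hat z-z_0\|_2\le2\sigma(z_0)+2(\kappa+C_\Wc)\epsilon/\nu_\Ac$.
\end{proof}

\section{Recovery in a Frame That Is Not Splittable}\label{sec:frame}
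We now show that \eqref{equ:weak} is strictly weaker than \eqref{equ:split}. Let $s=1$ and
\[
\Fc_1=\Big\{(1,0),\ (0,1),\ \tfrac23(1,1),\ \tfrac23(1,-1)\Big\}\subset\R^2.
\]
This frame is a small deformation of the regular octagon considered in \cite[Lemma 7.5]{Chen}. Let $\Fc_n\subset(\R^2)^n$ consist of one copy of $\Fc_1$ in each of the $n$ coordinate blocks. The next lemma is verified in the Appendix.

\begin{lemma}\label{lem:frame}
Let $n\ge1$ and $s=1$. However the minimizers $z_s$ are chosen, $\Fc_n$ satisfies \eqref{equ:weak} with $\beta=1/6$, but it does not satisfy \eqref{equ:split} for any $\beta>0$.
\end{lemma}

\begin{example}
Let $n\ge8$ and $\Wc=\Fc_n$, and let $\Nc$ be spanned by the vector $a$ whose blocks all equal $(1,0)$. Then $\|a_s\|=1$ and $\sigma(a)=n-1$. The stable null space property therefore holds with $\rho=1/(n-1)<1/6$. Corollary \ref{cor:weak} gives stable and robust recovery, although $\Wc$ is not $1$-splittable.
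\end{example}

\begin{remark}
Chen, K\"ummerle and Wang conjecture in \cite[after Definition 3.6]{CKW} that every full spark frame is splittable with a sufficiently small constant. They impose no normalization on the frame vectors. Any two vectors of $\Fc_1$ are linearly independent, so $\Fc_1$ is a counterexample for $s=1$.
\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:frame}]
We begin with $n=1$. Put $N_1(p,q)=|p|+|q|/2$ and $N_2(p,q)=|p|/2+|q|$. The unit ball of $\max\{N_1,N_2\}$ has vertex set $\Fc_1\cup(-\Fc_1)$, so
\[
\|(p,q)\|=\max\{N_1(p,q),N_2(p,q)\}=\tfrac34\big(|p|+|q|\big)+\tfrac14\big||p|-|q|\big|.
\]
The set $\Sigma$ is the union of the two axes and the two diagonals. Signed permutations of the coordinates preserve both $\Sigma$ and the norm, so we consider $z=(p,q)\neq0$ with $p\ge q\ge0$.

By the formula for the norm, the unique nearest point to $z$ on each of the four lines is the orthogonal projection. The distances to the axes are $q$ and $p$, and those to the diagonals are $\frac34(p-q)$ and $\frac34(p+q)$. Since $p>\frac34(p-q)$ and $\frac34(p+q)>q$, we obtain
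\begin{equation}\label{equ:cases}
\big(\|z_s\|,\sigma(z)\big)=
\begin{cases}
(p,\ q)&\text{if }7q<3p,\\
\big(\frac34(p+q),\ \frac34(p-q)\big)&\text{if }7q>3p.
\end{cases}
\end{equation}
Either value may occur when $7q=3p$.

To see that \eqref{equ:split} fails, apply it to $x=(7,3+t)$ and $z=-(7,3-t)$, and let $t\downarrow0$. Then $\|x+z\|\to0$, $\|x_s\|\to15/2$, $\|z_s\|=7$, and both tails tend to $3$. The limit reads $0\ge1/2$, whatever $\beta$ is.

To prove \eqref{equ:weak}, return to $z=(p,q)$ with $p\ge q\ge0$. If $v$ lies on the $k$th axis, then $\|v+z\|\ge N_k(v+z)\ge\|v\|-p+q/2$. If $v$ lies on a diagonal, then $\|v+z\|\ge N_2(v)-N_2(z)=\|v\|-p/2-q$. It therefore suffices to check that
\[
\|z_s\|-\tfrac16\sigma(z)\ge\max\{p-q/2,\ p/2+q\}.
\]
For the first value in \eqref{equ:cases}, the left side exceeds the two entries by $q/3$ and $(3p-7q)/6$. For the second, it exceeds them by $(11q-3p)/8$ and $(p-q)/8$. These numbers are nonnegative for $7q\le3p$ and $7q\ge3p$ respectively, which settles $n=1$. We also record that
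\begin{equation}\label{equ:38}
\sigma(z)\le\tfrac12\big(q+\tfrac34(p-q)\big)\le\tfrac38\|z\|.
\end{equation}

For general $n$, write $z=(z^1,\dots,z^n)$, so that $\|z\|=\sum_k\|z^k\|$. The vector $z_s$ is a best approximation of a single block $z^j$, where $j$ maximizes $\|z^j\|-\sigma(z^j)$. Call this maximum $g$. Then $\sigma(z)=\|z\|-g$ and $\|z_s\|\ge g$. For vectors supported in one block we recover the planar quantities, so \eqref{equ:split} fails as before.

Finally, let $v\in\Sigma$ be supported in block $i$. If $i=j$, then \eqref{equ:weak} follows from the planar case, because every other block adds $\|z^k\|$ to its left side and $\|z^k\|/6$ to its right side. If $i\ne j$, then
\[
\|v+z\|-\|v\|\ge\|z\|-2\|z^i\|,\qquad\|z\|\ge\|z^i\|+g,\qquad g\ge\tfrac58\|z^i\|,
\]
the last by \eqref{equ:38} and the maximality of $g$. Therefore
\[
\|v+z\|-\|v\|-\tfrac16\sigma(z)+\|z_s\|\ge\tfrac56\|z\|+\tfrac76g-2\|z^i\|\ge2g-\tfrac76\|z^i\|\ge0.\qedhere
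\]
\end{proof}

\begin{thebibliography}{10}

\bibitem{C12} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12:805--849, 2012.

\bibitem{Chen} X.~Chen. A unified recovery of structured signals using atomic norm. \emph{Inf. Inference}, 13(1):iaad050, 2024. arXiv:2207.06484.

\bibitem{CKW} X.~Chen, C.~K\"ummerle, and R.~Wang. Sparse recovery for overcomplete frames: sensing matrices and recovery guarantees. arXiv:2408.16166, 2024.

\bibitem{CWW14} X.~Chen, H.~Wang, and R.~Wang. A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 37:492--515, 2014.

\bibitem{CDD09} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22:211--231, 2009.

\bibitem{DW} L.~Ding and A.~L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.

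\bibitem{FNT} J.~Fadili, T.~T.~A. Nghia, and T.~T.~T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. arXiv:2111.05444, 2021.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{JKN} A.~Juditsky, F.~K{\i}l{\i}n\c{c} Karzan, and A.~Nemirovski. On unified view of nullspace-type conditions for recoveries associated with general sparsity structures. arXiv:1207.1119, 2012.

\bibitem{RBA} V.~Roulet, N.~Boumal, and A.~d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. arXiv:1506.03295, 2015.

\end{thebibliography}

\end{document}
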